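# Estimation without the design points for multivariate samples with random uniform design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that in nonparametric regression with random uniform design on $[0,1]^d$, $d\ge2$, and Gaussian noise of known level, the design points can be discarded once the responses have been sorted by successive median splits. Universal thresholding in a fixed orthonormal system of order $r$ then comes within a logarithmic factor of the minimax rate of integrated squared error, over all Besov balls with $d/p<s<r$. Moreover, every estimator that uses the design points can be imitated from the sorted responses. The price is a factor $1+o(1)$ in the noise level and an error of smaller order than the minimax rate. Hence, on Hölder, Sobolev and Besov balls with $s>d/p$, the ratio of the minimax risks with and without the design points tends to one.

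## 1. Introduction

Wavelet regression is simplest on a grid, where one orthogonal transform serves for every sample and keeps the noise white. Cai and Brown (1999) found that this advantage survives a random uniform design on the interval. Their recipe is:

1. sort the responses according to their design points;
2. forget the design points;
3. apply the VisuShrink procedure of Donoho and Johnstone (1994).

It is minimax up to a logarithm on Hölder classes with exponent at least $1/2$. This raises a general question: once the responses are sorted, what are the locations still worth?

Most methods for irregular samples depend on them. Hall and Turlach (1997) and Cai and Brown (1998) use the design to pass to a grid, and Kerkyacharian and Picard (2004) use it to warp the basis. In several variables, Kohler (2008) and Harbrecht and Multerer (2022) build orthonormal systems from the observed points, and Binev et al. (2007) fit local polynomials to them. The Le Cam equivalences of Brown et al. (2002) and Reiß (2008), which need smoothness above $d/2$, also use the locations. Donoho and Johnstone (1999) matched the exact minimax risks of samples and white noise over Besov classes, for a grid on the interval.

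In high dimension there is a real obstacle. Any rearrangement moves the points by about $n^{-1/d}$ and so blurs the regression function. Ordinary wavelet shrinkage then has squared bias at least of order $n^{-4/d}$, which destroys the rate for smooth functions when $d\ge5$ (Remark 1).

Here we show that, for integrated squared error, the locations are nevertheless asymptotically worthless in every fixed dimension $d\ge2$. Cai and Brown replaced each design point by its expectation. We replace each *polynomial* in the design point by its expectation. These expectations form an exact multiresolution analysis, which yields a fast transform that does not depend on the sample. Thresholding in it is near-minimax for all $d/p<s<r$, including the spatially inhomogeneous case $p<2$ (Theorem 1). We then show that an arbitrary estimator can be converted into one that sees only the sorted responses (Theorem 2). Thus even the minimax constant is preserved, whether or not its value is known (Corollary 1).

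Several ingredients are borrowed. Median splitting is the $k$-d tree of Bentley (1975), and related recursive splittings underlie the matching of Ajtai et al. (1984). Our system is a deformation of the multiwavelets of Alpert (1993). Replacing unobserved regressors by their expectations is regression calibration (Carroll et al., 2006). The proofs use tree approximation (Cohen et al., 2001), the splitting of Gaussian noise (Nemirovski, 2000) and exponential weights (Leung and Barron, 2006; Dalalyan and Tsybakov, 2008).

Section 2 gives the method and the results. Section 3 collects the approximation properties, and Section 4 proves the theorems.

## 2. Methodology

### 2.1. Sorting

Fix $d\ge2$ and consider
$$y_i=f(x_i)+\sigma z_i,\qquad i=1,\dots,n. \tag{1}$$
The $x_i$ are uniform on $[0,1]^d$, the $z_i$ are standard normal, all are independent, and $\sigma>0$ is known. The risk is $R(\hat f,f)=E\|\hat f-f\|^2$, where $\|\cdot\|$ is the norm of $L_2[0,1]^d$.

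Let $J$ be the largest integer with $2^{Jd}\le n/\log^4n$, and put
$$K=\lfloor (n+1)2^{-Jd}\rfloor-1,\qquad N=K2^{Jd},\qquad m_j=N2^{-jd}.$$
Then $K\asymp\log^4n$ and $1-2/\log^4n\le N/n\le1$.

Retain the first $N+2^{Jd}-1$ observations. Split them at the median of the first coordinate and set the median observation aside. Split each half in the same way along the second coordinate, and continue cyclically for $Jd$ rounds. After $jd$ rounds the groups are indexed by the family $\mathcal Q_j$ of dyadic cubes of side $2^{-j}$, the cubes of level $j$. Each final group has $K$ members.

Let $Y$ be the step function whose value on $Q\in\mathcal Q_J$ is the mean response of group $Q$. We call $Y$ the *sorted responses*. From now on the statistician sees nothing else.

### 2.2. Wavelets

The cuts confine group $Q$ to a random box $B_Q$. Let $A_Q$ be the coordinatewise increasing affine map of $Q$ onto $B_Q$. For $R\subset Q$ put $A_{R|Q}=A_Q^{-1}A_R$, which maps $R$ into $Q$.

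For a function $g$ on $Q$, let $S_Qg$ be the step function on $Q$ whose value on $R\in\mathcal Q_J$ is the mean of $g(A_Q^{-1}x_i)$ over group $R$. Then
$$S_Qg=\sum_{R\text{ child of }Q}S_R(g\circ A_{R|Q}).$$

Given the median of $2k+1$ uniform points in a box, the two halves are independent uniform samples from the two sub-boxes. Hence the relative positions of the cuts are independent $\mathrm{Beta}(k+1,k+1)$ variables, where $2k+1$ is the size of the group being cut. Also the operators $S_Q$, $Q\in\mathcal Q_j$, are independent of each other and of the $\sigma$-field $\mathcal G_j$ generated by the cuts in the first $jd$ rounds.

Fix an integer $r\ge1$. Let $\mathcal P$ be the polynomials of degree less than $r$, and $V_j$ the functions that agree with a member of $\mathcal P$ on each cube of $\mathcal Q_j$. For $g\in\mathcal P$ define
$$\Gamma_Qg=ES_Qg,\qquad D_Qg=\sum_{R\text{ child of }Q}E(g\circ A_{R|Q})\,1_R .$$
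Acting cube by cube, these give nonrandom operators $\Gamma_j$ on $V_j$ and $D_j:V_j\to V_{j+1}$. The operator $\Gamma_J$ averages over the cubes of $\mathcal Q_J$, and $D_j$ is an explicit matrix of Beta moments. By independence,
$$\Gamma_j=\Gamma_{j+1}D_j. \tag{2}$$
The spaces $U_j=\Gamma_jV_j$ are therefore nested. Let $\Pi_j$ be the orthogonal projection on $U_j$.

By Lemma 3 below, there is an integer $c_0=c_0(d,r)$ such that $\|\Gamma_jg-g\|\le\|g\|/2$ for $g\in V_j$ and $j\le J_1:=J-c_0$. For $Q\in\mathcal Q_j$ with $j<J_1$, choose an orthonormal basis $\{\psi_{Qk}\}_k$ of the functions in $U_{j+1}\ominus U_j$ supported on $Q$. These are the analysing wavelets. The reconstructing wavelets are
$$\psi^*_{Qk}=\Gamma_{j+1}^{-1}\psi_{Qk}\in V_{j+1}.$$
By (2), both transforms are pyramid algorithms with matrices of fixed size that depend only on $n,d,r$ and the level.

### 2.3. The estimator

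Let $\lambda=\sigma\sqrt{2N^{-1}\log n}$ and
$$\hat\theta_{Qk}=\mathrm{sgn}\langle Y,\psi_{Qk}\rangle\,\big(|\langle Y,\psi_{Qk}\rangle|-\lambda\big)_+ .$$
The estimator is
$$\hat f_*=\Gamma_0^{-1}\Pi_0Y+\sum_{j=0}^{J_1-1}\sum_{Q\in\mathcal Q_j}\sum_k\hat\theta_{Qk}\psi^*_{Qk}.$$
It takes $O(n\log n)$ operations, sorting included. The Besov balls $B^s_p(M)$ are defined in Section 3.

**Theorem 1.** *Suppose that the sample follows (1) with $d\ge2$. For all $1\le p\le\infty$, $d/p<s<r$ and $M>0$, there is a constant $C$ such that, for all large $n$,*
$$\sup_{f\in B^s_p(M)}R(\hat f_*,f)\le C\Big(\frac{\log n}{n}\Big)^{2s/(2s+d)} .$$

The next result concerns arbitrary estimators. Consider the comparison sample
$$\big(t_i,\ f(t_i)+(1+1/\log n)\,\sigma z_i\big),\qquad i=1,\dots,n, \tag{3}$$
in which the design is observed. The $t_i$ are either independent uniform points or, when $n$ is a $d$th power, the regular grid.

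**Theorem 2.** *Let $d\ge2$ and let $T$ be any estimator based on (3). There is an estimator $\hat T$, based only on the sorted responses from (1) and constructed without knowledge of $p,s,M$, with the following property. For all $1\le p\le\infty$, $d/p<s<r$, $M>0$ and all large $n$,*
$$R(\hat T,f)^{1/2}\le R(T,f)^{1/2}+Cn^{-s/(2s+d)}e^{-c\sqrt{\log n}}\qquad\text{for every } f\in B^s_p(M).$$
*The constants $C,c>0$ and the required size of $n$ do not depend on $T$ or $f$.*

We do not claim that $\hat T$ is fast to compute. Write $R_n^{\rm full}(\mathcal F)$ and $R_n^{\rm sort}(\mathcal F)$ for the minimax risks over $\mathcal F$ in model (1), based on all the data and on $Y$ alone.

**Corollary 1.** *Let $d\ge2$ and $s>d/p$. Suppose that $\mathcal F\subset B_p^s(M)$ and $a\mathcal F\subset\mathcal F$ for $0\le a\le1$. Then*
$$R_n^{\rm full}(\mathcal F)\le R_n^{\rm sort}(\mathcal F)\le(1+o(1))R_n^{\rm full}(\mathcal F)+o\big(n^{-2s/(2s+d)}\big).$$
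*In particular, $R_n^{\rm sort}(\mathcal F)/R_n^{\rm full}(\mathcal F)\to1$ for every centred Hölder ball of exponent $s>0$, and for every centred ball of $W^s_p$ or $B^s_{p,q}$ with $s>d/p$, under any equivalent norm.*

**Remark 1.** Ordinary wavelets would not do. Divide the cube into $n$ sets of volume $1/n$, in any way depending on the design. Spread $y_i$ over the $i$th set to get a step function $Y'$, and let $X(x)$ be the design point assigned to $x$. Let $f_l(x)=x_l-1/2$ and $o=(1/2,\dots,1/2)$. Since $E\int|X(x)-o|^2dx=\int|x-o|^2dx$,
$$\sum_{l=1}^dE_{f_l}\langle Y'-f_l,f_l\rangle=E\int(X(x)-x)\cdot(x-o)\,dx=-\tfrac12E\int|X(x)-x|^2dx\le-cn^{-2/d}.$$
Shrinkage with boundary-adapted wavelets having two or more vanishing moments leaves the projection of $Y'$ on linear functions unchanged. Its risk at some $f_l$ is thus at least $cn^{-4/d}$. This exceeds the minimax rate when $s(d-4)>2d$.

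**Remark 2.** The results fail for $d=1$. Let $0<s<1/2$, $h=n^{-1/2}$, $f(x)=ch^s\sin(x/h)$ and $\Phi(x)=x+h\sin^2\pi x$. The ordered responses for $f\circ\Phi$ have the law of those for $f$ under the design $\Phi(x_i)$. That design has bounded $\chi^2$-divergence from the uniform sample, while $\|f\circ\Phi-f\|^2\asymp n^{-s}$. By the two-point bound, no estimator based on the ordered responses has maximal risk $o(n^{-s})$ on the Hölder ball. So the restriction $s\ge1/2$ of Cai and Brown (1999) cannot be removed for integrated error.

**Remark 3.** Sorting uses only coordinatewise ranks. The theorems therefore cover independent coordinates with unknown continuous distributions, the target being $f$ composed with the marginal quantile functions.

## 3. Wavelet approximation

From here on $n$ is large, and $C,c>0$ are constants depending at most on $d,r,\sigma,p,s,M$. For a random variable $\xi$ and $q\ge2$ we write $\|\xi\|_{(q)}=(E|\xi|^q)^{1/q}$. Norms on $\mathcal P$ are equivalent, uniformly over cubes after rescaling.

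**Definition 1.** For $1\le p\le\infty$ and $d/p<s<r$, the ball $B^s_p(M)$ consists of the continuous $f$ on $[0,1]^d$ with
$$\|f\|_p+\sup_{t>0}t^{-s}\omega_r(f,t)_p\le M,$$
where $\omega_r$ is the $r$th modulus of smoothness.

This is a ball of $B^s_{p,\infty}$. Every ball of $B^s_{p,q}$ or $W^s_p$ lies in such a set, and so does every Hölder ball, with $p=\infty$.

Let $Q^*$ be the concentric triple of $Q$, intersected with $[0,1]^d$. Let $g_Q\in\mathcal P$ be a best uniform approximation to $f$ on $Q^*$, and put
$$a_Q=|Q|^{1/2}\sup_{Q^*}|f-g_Q|,\qquad \bar p=\min(p,2),\qquad\gamma=\tfrac12\min(1,s-d/p).$$

**Lemma 1.** *If $f\in B^s_p(M)$, then $\|f\|_\infty\le C$, $\sup_{Q^*}|\nabla g_Q|\le C2^{j(1-\gamma)}$ for $Q\in\mathcal Q_j$, and*
$$\sum_{Q\in\mathcal Q_j}a_Q^{\bar p}\le C2^{jd}\,2^{-j(s+d/2)\bar p}. \tag{4}$$

**Proof.** By the Besov embedding, $f$ has bounded $\gamma$-Hölder norm. So $g_Q$ oscillates by at most $C2^{-j\gamma}$ on $Q^*$, and Markov's inequality for polynomials bounds its gradient.

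For $s>d/p$, the $\ell_p$ mean over $\mathcal Q_j$ of $\sup_{Q^*}|f-g_Q|$ is at most $C2^{-js}$. This is the description of Besov spaces by local oscillations (Triebel, 1992, Section 3.5). It also follows by applying Whitney's inequality at each level $l\ge j$, as in DeVore and Popov (1988), and summing $2^{l(d/p-s)}$. The $\ell_{\bar p}$ mean is no larger, which gives (4). $\square$

The next lemma replaces the variance formula for order statistics. It is where $d\ge2$ is needed.

**Lemma 2.** *If $R\in\mathcal Q_i$ lies in $Q\in\mathcal Q_j$, then*
$$\|\mathrm{Lip}\,A_{R|Q}\|_{(q)}\le C_q,\qquad \Big\|\sup_{x\in R}|A_{R|Q}x-x|\Big\|_{(q)}\le C_q(i-j)2^{-i}m_i^{-1/2}. \tag{5}$$
*There is an event $\Omega$, depending only on the cuts, with $P(\Omega^c)\le n^{-2}$, on which $\mathrm{Lip}\,A_Q\le2$ and $B_Q\subset Q^*$ for all $Q$.*

**Proof.** A cut between levels $l$ and $l+1$ splits at least $cm_l$ points. By Hoeffding's inequality its relative position $\xi$ satisfies
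$$P(|\xi-1/2|>t)\le2e^{-cm_lt^2}.$$
In the corresponding coordinate, the one-step map has slope $2\xi$ or $2(1-\xi)$, and it moves points by at most $2^{-l}|\xi-1/2|$. The slopes are independent, with norms at most $1+C_qm_l^{-1/2}$, and $\sum_lm_l^{-1/2}\le CK^{-1/2}$. This gives the first bound.

Telescoping along the cubes between $Q$ and $R$ bounds the second norm by $C_q\sum_{l=j}^{i-1}2^{-l}m_l^{-1/2}$. The terms equal $N^{-1/2}2^{l(d/2-1)}$, so they are nondecreasing, and (5) follows.

Let $\Omega$ be the event that every cut has $|\xi-1/2|\le C(m_l^{-1}\log n)^{1/2}$, with $C$ large. There are fewer than $n$ cuts, so $P(\Omega^c)\le n^{-2}$. On $\Omega$ the same calculation gives $\mathrm{Lip}\,A_Q\le2$. It also shows that $A_Q$ moves points by at most $C2^{-j}J(K^{-1}\log n)^{1/2}\le2^{-j}$. $\square$

**Lemma 3.** *For $g\in V_j$,*
$$\|\Gamma_jg-g\|\le C2^{j-J}\|g\|\quad(j\le J),\qquad\|D_jg-g\|\le Cm_j^{-1}\|g\|\quad(j<J).$$
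*For $j\le J_1$, every $u\in U_j$ satisfies $\|u\|_\infty\le C2^{jd/2}\|u\|$. Finally, for all coefficients $c_{Qk}$,*
$$\Big\|\sum c_{Qk}\psi^*_{Qk}\Big\|^2\le C\sum c_{Qk}^2. \tag{6}$$

**Proof.** Let $R\in\mathcal Q_J$ lie in $Q\in\mathcal Q_j$. By (5), the points $A_Q^{-1}x_i$ of group $R$ are within expected distance $C2^{-J}(1+JK^{-1/2})\le C2^{-J}$ of any point of $R$. Since $\sup_Q|\nabla g|\le C2^j\sup_Q|g|$, the first inequality follows.

For a child $R$ of $Q$ we have $EA_{R|Q}x=x$. Taylor's formula to second order and (5) give the second inequality.

The uniform bound holds because $\Gamma_j$ does not increase the supremum norm and $\|\Gamma_j^{-1}\|\le2$.

For (6), let $u_j$ be the level-$j$ part of $\sum c_{Qk}\psi_{Qk}$. The $u_j$ are orthogonal, and $\|\Gamma_{j+1}^{-1}u_j-u_j\|\le C2^{j-J}\|u_j\|$. Sum over $j$ and apply the Cauchy–Schwarz inequality. $\square$

Individual points move by about $n^{-1/d}$, but their combined effect on a coefficient is much smaller.

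**Lemma 4.** *For $Q\in\mathcal Q_j$, $g\in\mathcal P$ and a bounded function $u$ on $Q$,*
$$\big\|\langle S_Qg-\Gamma_Qg,u\rangle\big\|_{(q)}\le C_qN^{-1/2}\,|Q|^{1/2}\|u\|_\infty\,2^{-j}\sup_Q|\nabla g|.$$

**Proof.** Normalize so that $\|u\|_\infty=\sup_Q|\nabla g|=1$, and put $g^R=g\circ A_{R|Q}$. For $j\le l\le J$,
$$E[\langle S_Qg,u\rangle\mid\mathcal G_l]=\sum_{R\in\mathcal Q_l,\,R\subset Q}\langle\Gamma_Rg^R,u\rangle .$$
The increment from $l$ to $l+1$ is a sum of $2^{(l-j)d}$ terms, which are independent and centred given $\mathcal G_l$. The term for $R$ is the centred version of
$$\sum_{R'\text{ child of }R}\big\langle\Gamma_{R'}(g^R\circ A_{R'|R}-g^R),u\big\rangle .$$
By (5) its norm is at most $C_q2^{-ld}2^{-l}m_l^{-1/2}$. The inequalities of Burkholder and Minkowski bound the norm of the increment by
$$C_q2^{(l-j)d/2}\,2^{-ld}2^{-l}m_l^{-1/2}=C_q|Q|^{1/2}2^{-l}N^{-1/2}.$$

Given $\mathcal G_J$, what remains is a sum of $K2^{(J-j)d}$ independent centred terms, one for each point. Each has norm at most $C_qK^{-1}2^{-Jd}2^{-J}$, so the sum obeys the same bound with $l=J$. Now add over $l\ge j$. $\square$

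## 4. Proof

Fix $f\in B^s_p(M)$ and write $Y=F+Z$, where $F$ is formed from the values $f(x_i)$ and $Z$ from the noise. The function $Z$ is independent of the design. Its coefficients in any orthonormal system of level-$J$ step functions are independent $N(0,\sigma^2/N)$ variables.

Put $\theta_{Qk}=\langle F,\psi_{Qk}\rangle$ and $F_j=\Gamma_j^{-1}\Pi_jF$, and let $h_Q=F_j1_Q$ for $Q\in\mathcal Q_j$. For $0\le L\le J_1$, consider the estimator that thresholds only from level $L$ on:
$$\hat f_L=\Gamma_L^{-1}\Pi_LY+\sum_{j=L}^{J_1-1}\sum_{Q\in\mathcal Q_j,\,k}\hat\theta_{Qk}\psi_{Qk}^*=:f+e_L+\nu_L,\qquad\nu_L=\Gamma_L^{-1}\Pi_LZ .$$
By orthogonality, $e_L$ and $\nu_L$ are independent. By (6), $E[\|e_L\|^2\mid\text{design}]\le C$. Thus design events of probability $O(n^{-2})$ contribute $O(n^{-2})$ to $E\|e_L\|^2$.

Let $b_Q=D_Qh_Q-h_Q$. From (2), for $Q\in\mathcal Q_j$,
$$\sum_k\theta_{Qk}\psi^*_{Qk}=(F_{j+1}-F_j)1_Q-b_Q. \tag{7}$$
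Since $|F|\le C$, Lemma 3 gives $\|b_Q\|^2\le C/(Nm_j)$. Cubes of the same level are disjoint, so any family $\mathcal S$ of cubes of level at most $l$ satisfies
$$\Big\|\sum_{Q\in\mathcal S}b_Q\Big\|^2\le \frac{C\,\#\mathcal S}{Nm_l}. \tag{8}$$
Summing (7), we also have for $L\le L'$
$$e_L-e_{L'}=\sum_{j=L}^{L'-1}\sum_{Q\in\mathcal Q_j}\Big[\sum_k(\hat\theta_{Qk}-\theta_{Qk})\psi^*_{Qk}-b_Q\Big]. \tag{9}$$

Choose an integer $j_*$ with $2^{-j_*(s+d/2)}\asymp\lambda$, so that $\lambda^22^{j_*d}\asymp(\log n/n)^{2s/(2s+d)}$. With $\kappa=(s+d/2)\bar p-d>0$, inequality (4) reads
$$\sum_{Q\in\mathcal Q_j}(a_Q/\lambda)^{\bar p}\le C2^{j_*d-\kappa(j-j_*)}. \tag{10}$$
It also yields
$$\sum_{Q\in\mathcal Q_{J_1}}a_Q^2\le C2^{-2J_1(s+d/2-d/\bar p)}\le Cn^{-2s/(2s+d)-c}, \tag{11}$$
because $s+d/2-d/\bar p$ equals $s$ if $p\ge2$ and exceeds $d/2$ if $p<2$.

**Lemma 5.** *For $Q\in\mathcal Q_j$ and $j\le J_1$,*
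$$E\,1_\Omega\|h_Q-f1_Q\|^2\le Ca_Q^2+C2^{-j\gamma}/N. \tag{12}$$
*There is a design event $\Omega'\subset\Omega$ of probability $1-O(n^{-2})$ on which*
$$|\theta_{Qk}|\le a_Q+N^{-1/2}n^{-c}\qquad\text{at all levels } j_*\le j<J_1. \tag{13}$$

**Proof.** We have $F1_Q=S_Q(f\circ A_Q)$. On $\Omega$ the box $B_Q$ lies in $Q^*$, so
$$F1_Q=\Gamma_Q(g_Q\circ A_Q)+\zeta_Q+\rho_Q,\qquad\zeta_Q=(S_Q-\Gamma_Q)(g_Q\circ A_Q),\qquad\|\rho_Q\|\le a_Q .$$
Apply Lemma 4 conditionally on $\mathcal G_j$, on the $\mathcal G_j$-measurable event that $\mathrm{Lip}\,A_Q\le2$ and $B_Q\subset Q^*$. With Lemmas 1 and 3 this gives
$$\|1_\Omega\langle\zeta_Q,u\rangle\|_{(q)}\le C_qN^{-1/2}2^{-j\gamma}$$
for $u=\psi_{Qk}$ and for every unit vector $u\in U_j$ supported on $Q$.

Since $\psi_{Qk}$ is orthogonal to $\Gamma_Q\mathcal P$, we have $|\theta_{Qk}|\le a_Q+|\langle\zeta_Q,\psi_{Qk}\rangle|$ on $\Omega$. There are at most $n$ coefficients, and $2^{j_*}\ge n^c$. Markov's inequality with large $q$ proves (13).

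Next, $h_Q-g_Q\circ A_Q=\Gamma_j^{-1}\Pi_j(\zeta_Q+\rho_Q)$ on $Q$. On $\Omega$ the expected squared norm of this function is at most $Ca_Q^2+C2^{-2j\gamma}/N$. By Lemma 1 and (5),
$$E1_\Omega\|(g_Q\circ A_Q-g_Q)1_Q\|^2\le C|Q|\,2^{2j(1-\gamma)}j^22^{-2j}m_j^{-1}=Cj^22^{-2j\gamma}/N .$$
Together with $\|(g_Q-f)1_Q\|\le a_Q$, this gives (12). $\square$

**Proposition 1.** *For $j_*\le L\le J_1$,*
$$E\|e_L\|^2\le C\Big\{\lambda^22^{j_*d-\kappa(L-j_*)}+n^{-1}2^{L(d-\gamma)}+n^{-2s/(2s+d)-c}\Big\}.$$

**Proof.** Write $w=2^{j_*d-\kappa(L-j_*)}$. Let $\mathcal T$ consist of the cubes of levels $L,\dots,J_1-1$ that contain a cube $Q$ of level below $J_1$ with $a_Q>\lambda$. By (10),
$$\#\mathcal T\le C\sum_{j\ge L}(j-L+1)2^{j_*d-\kappa(j-j_*)}\le Cw,\qquad\sum_{j\ge L}\sum_{Q\in\mathcal Q_j}\min(a_Q^2,\lambda^2)\le C\lambda^2w. \tag{14}$$
Let $\partial\mathcal T$ consist of the cubes outside $\mathcal T$ that have level $L$ or a parent in $\mathcal T$. They partition $[0,1]^d$, and (7) gives
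$$e_L=\sum_{j=L}^{J_1-1}\sum_{Q\in\mathcal Q_j,\,k}\big(\hat\theta_{Qk}-\theta_{Qk}1_{\{Q\in\mathcal T\}}\big)\psi^*_{Qk}+\sum_{R\in\partial\mathcal T}(h_R-f1_R)-\sum_{Q\in\mathcal T}b_Q .$$
We bound the three sums on $\Omega'$.

For the first we use (6). If $Q\in\mathcal T$, then $E(\hat\theta_{Qk}-\theta_{Qk})^2\le2\lambda^2+2\sigma^2/N$. If $Q\notin\mathcal T$, then $a_Q\le\lambda$, and by (13)
$$|\hat\theta_{Qk}|\le a_Q+\big(|\langle Z,\psi_{Qk}\rangle|-\lambda+N^{-1/2}n^{-c}\big)_+ .$$
For standard normal $z$ and $t\ge0$ we have $E(|z|-t)_+^2\le2e^{-t^2/2}$. So the last term has second moment at most $C/(nN)$. By (14), the first sum contributes at most $C\lambda^2w+C/N$.

The terms of the second sum have disjoint supports. At most $2^{Ld}$ of its cubes have level $L$, and at most $2^d\#\mathcal T$ are finer. Those of level below $J_1$ have $a_R\le\lambda$. Hence (11), (12) and (14) give the asserted bound for this sum.

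By (8), the third sum contributes at most $Cw/N$. $\square$

**Proof of Theorem 1.** We have $\hat f_*-f=e_{j_*}+(e_0-e_{j_*})+\nu_0$. By Proposition 1, the first term has expected squared norm at most $C\lambda^22^{j_*d}$. So does the second, by (6), (8), (9) and $E(\hat\theta_{Qk}-\theta_{Qk})^2\le C\lambda^2$. Finally, $E\|\nu_0\|^2\le C/N$. $\square$

In Theorem 2 the estimator $T$ may be very sensitive to small errors in its data. We shall run it on many noisy copies of the data and combine the outputs. The following lemma is the exponential weights inequality of Leung and Barron (2006) and Dalalyan and Tsybakov (2008), in the form we need.

**Lemma 6.** *Let $W=\mu+\nu$, where $\mu\in L_2$ and $\nu$ is $N(0,vI)$ on a finite-dimensional subspace. Let $\pi$ be a probability measure on a bounded subset of $L_2$. Let $\bar g$ be the mean of the probability measure*
$$\pi_W(dg)\propto\exp\{-\|W-g\|^2/(4v)\}\,\pi(dg).$$
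*Then, for every probability measure $\pi_0$,*
$$E\|\bar g-\mu\|^2\le\int\|g-\mu\|^2\pi_0(dg)+4v\,\mathrm{KL}(\pi_0\|\pi).$$

**Proof.** Let $\Delta=\int\|g-\bar g\|^2\pi_W(dg)$. The derivative of $\bar g$ in $W$ is the covariance operator of $\pi_W$ divided by $2v$. Stein's identity therefore gives $2E\langle\nu,\bar g\rangle\le E\Delta$. Hence
$$E\|\bar g-\mu\|^2+E\|\nu\|^2\le E\big(\|W-\bar g\|^2+\Delta\big)=E\int\|W-g\|^2\pi_W(dg).$$
The measure $\pi_W$ minimizes $\int\|W-g\|^2\pi'(dg)+4v\,\mathrm{KL}(\pi'\|\pi)$ over $\pi'$. Compare it with $\pi_0$, take expectations and cancel $E\|\nu\|^2$. $\square$

**Proof of Theorem 2.** Put $\varepsilon=1/\log n$, $\delta=e^{-\sqrt{\log n}}$ and $j_0=\lceil2\log_2(1/\delta)\rceil$.

*Step 1: choosing the level.* Generate an independent copy $Z'$ of $Z$, and form
$$Y^{(1)}=Y+\varepsilon Z',\qquad Y^{(2)}=Y-Z'/\varepsilon .$$
These are independent given the design. From now on $\hat f_L$ is computed from $Y^{(1)}$, with $\sigma$ replaced by $\sigma\sqrt{1+\varepsilon^2}$. The preceding bounds remain valid. The coefficients of $Y^{(2)}$ have noise variance $\tau^2=\sigma^2(1+\varepsilon^{-2})/N\ge\lambda^2$.

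Let $H_j$ and $\hat H_j$ be the averages, over the wavelets of level $j$, of
$$1-\exp\Big(-\frac{\theta_{Qk}^2}{4\tau^2}\Big)\qquad\text{and}\qquad1-\sqrt2\exp\Big(-\frac{\langle Y^{(2)},\psi_{Qk}\rangle^2}{2\tau^2}\Big),$$
respectively. Given the design, $\hat H_j$ is an average of at least $2^{jd}$ independent bounded variables, and its mean is $H_j$. By Hoeffding's inequality, with probability $1-O(n^{-2})$,
$$|\hat H_j-H_j|\le\delta\qquad\text{for all } j_0\le j<J-j_0. \tag{15}$$
Let $\hat L$ be the smallest $L\in[j_0,J-j_0]$ such that $\hat H_j\le2\delta$ whenever $L\le j<J-j_0$. Put $e=e_{\hat L}$. We claim that
$$E\|e\|^2\le Cn^{-2s/(2s+d)}\delta^c. \tag{16}$$

Choose an integer $L_*$ with $2^{(L_*-j_*)(d+\kappa/2)}\asymp1/\delta$. Then $j_0\le L_*\le J-j_0$, and Proposition 1 shows that $e_{L_*}$ satisfies (16). On $\Omega'$, (10) and (13) give, for $j\ge L_*$,
$$H_j\le C2^{-(j-j_*)(d+\kappa)}+Cn^{-c}\le\delta .$$
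If (15) holds as well, then $\hat L\le L_*$, and $H_j\le3\delta$ for $\hat L\le j<L_*$.

Condition on the design and $Y^{(2)}$. The oracle inequality of Donoho and Johnstone (1994) states that soft thresholding of an $N(\theta,v)$ variable at $\sqrt{2v\log n}$ has risk at most $(2\log n+1)\{v/n+\min(\theta^2,v)\}$. Also $\min(\theta^2,\tau^2)\le C\tau^2(1-e^{-\theta^2/4\tau^2})$. By (6), (8) and (9), the conditional expectation of $\|e-e_{L_*}\|^2$ is therefore at most
$$C(\log n)\big(\tau^2\delta\,2^{L_*d}+N^{-1}\big)+\frac{C2^{L_*d}}{Nm_{L_*}} .$$
Now $\delta\,2^{(L_*-j_*)d}\asymp\delta^{\kappa/(2d+\kappa)}$ and $m_{L_*}\ge n^c$, and powers of $\log n$ are absorbed in $\delta^c$. On the exceptional event, of probability $O(n^{-2})$, the conditional expectation of $\|e\|^2$ is bounded. This proves (16).

*Step 2: two copies.* Given $\hat L$, the noise $\nu_{\hat L}$ is centred Gaussian in $V_{\hat L}$ and independent of $e$. Its covariance is known. By Lemma 3 it is at most
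$$\frac{\sigma^2(1+\varepsilon^2)}{N(1-C\delta^2)^2}\,I\le vI,\qquad v=\frac{\sigma^2(1+\varepsilon/4)}n .$$
Add independent Gaussian noise to $\hat f_{\hat L}$ to make the covariance exactly $vI$. Then split the noise as in Step 1, with $\sqrt{\varepsilon}/2$ in place of $\varepsilon$. We obtain observable functions
$$W_1=f+e+\nu^{(1)},\qquad W_2=f+e+\nu^{(2)}.$$
Given $(\hat L,e)$, the two noises are independent and centred Gaussian on $V_{\hat L}$, with covariances $v_1I$ and $v_2I$, where
$$v_1=(1+\varepsilon/4)v,\qquad v_2=(1+4/\varepsilon)v .$$

*Step 3: imitating $T$.* Projecting $T$ on the $L_2$ ball of radius $n$ does not increase its risk at $f$, so we may assume that $T$ is bounded. Generate the design $t=(t_1,\dots,t_n)$ of (3) independently, and write $g(t)=(g(t_i))_{i\le n}$. Let $G$ be the event that
$$n^{-1}|g(t)|^2\le(1+\varepsilon/4)\|g\|^2\qquad\text{for all } g\in V_{J-j_0}.$$
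The Gram matrix of this space is block diagonal, with blocks of fixed size. For the grid, $G$ holds because the Riemann sums have error $O(\delta^2)$. For the random design, each cube contains on average at least $\delta^{-2d}$ points, and Bernstein's inequality gives $P(G^c)\le n^{-2}$. On $G^c$ we output $0$.

On $G$, the conditional covariance $\Sigma_1$ of $\nu^{(1)}(t)$ is at most $\sigma^2(1+\varepsilon/4)^3I$. Hence
$$\Sigma=\sigma^2(1+\varepsilon)^2I-\Sigma_1\ge\varepsilon\sigma^2I .$$
Hold everything else fixed and let $\xi\sim N(0,\Sigma)$. Let $\pi$ and $\pi_0$ be the laws of
$$T\big(t,\,W_1(t)+\xi\big)\qquad\text{and}\qquad T\big(t,\,W_1(t)-e(t)+\xi\big),$$
respectively. The statistician can form $\pi$, while $\pi_0$ serves only in the analysis. The data processing inequality gives
$$\mathrm{KL}(\pi_0\|\pi)\le\frac{|e(t)|^2}{2\varepsilon\sigma^2}.$$
Given $t\in G$, the vector $W_1(t)-e(t)+\xi$ has exactly the law of the responses in (3). Therefore
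$$E\,1_G\int\|g-f\|^2\pi_0(dg)\le R(T,f).$$

On $G$ we output the mean $\bar g$ of Lemma 6, formed from $\pi$ and $W_2$. Apply that lemma conditionally on $(\hat L,e,\nu^{(1)},t)$, with $\mu=f+e$. Since $v_2\le C/(n\varepsilon)$, the triangle inequality gives
$$\big(E1_G\|\bar g-f\|^2\big)^{1/2}\le R(T,f)^{1/2}+2\big(E\|e\|^2\big)^{1/2}+C\varepsilon^{-1}\big(En^{-1}|e(t)|^2\big)^{1/2}.$$

It remains to bound the last term. Since $f+e\in V_{J_1}$, each $Q\in\mathcal Q_{J_1}$ satisfies
$$\sup_Q|e|\le C|Q|^{-1/2}(\|e1_Q\|+a_Q).$$
Such a cube contains at most $Cn|Q|$ of the $t_i$ on average, and $t$ is independent of $e$. By (11) and (16),
$$En^{-1}|e(t)|^2\le Cn^{-2s/(2s+d)}\delta^c .$$
The factor $\varepsilon^{-1}$ is absorbed in $\delta^c$, and $G^c$ adds $O(n^{-2})$ to the risk.

Finally, let $\hat T$ be the conditional expectation of the output given $Y$. By Jensen's inequality this does not increase the risk. The construction did not use $p$, $s$ or $M$. $\square$

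**Proof of Corollary 1.** The first inequality holds because $Y$ is a function of the data. For the second, take $r>s$ and let $T_0$ be any estimator for (1). The estimator
$$T(t,y)=(1+\varepsilon)\,T_0\big(t,y/(1+\varepsilon)\big)$$
has risk $(1+\varepsilon)^2R(T_0,f/(1+\varepsilon))$ in (3), and $f/(1+\varepsilon)\in\mathcal F$. Apply Theorem 2 and take the infimum over $T_0$.

Each ball named in the corollary contains the usual hypercube of smooth bumps of width $n^{-1/(2s+d)}$. So $R_n^{\rm full}(\mathcal F)\ge cn^{-2s/(2s+d)}$, as in Stone (1982), and the ratio tends to one. $\square$
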